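# A generically exact hierarchy of conic relaxations for robust global optimization with elementary functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Global optimization; Finite convergence; Operator relative entropy; Convex hulls of curves

**Abstract.** A convergent hierarchy of conic relaxations is constructed for nonconvex robust optimization on a compact basic semialgebraic domain. The data may involve exponentials, logarithms, real powers and trigonometric functions, with no singularity on the domain. The uncertainty enters affinely and ranges over sets with suitable strictly feasible semidefinite and relative entropy descriptions, such as Kullback–Leibler balls. For almost all perturbations of the linear part of the objective and the constant terms of the constraints, the hierarchy is exact at a finite order and returns the minimizer, provided that a minimizer is interior to the domain. No hierarchy of semidefinite programs depending semialgebraically on the perturbation has this property. The construction also represents exactly the convex hull of every arc parametrized by such functions on a compact interval. Semidefinite, exponential and power cones are shown to be insufficient for that purpose.

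## 1. Introduction

We study the robust optimization problem

$$(RP)\qquad \min_{x\in X}\ f(x)\quad\text{subject to}\quad g_i^0(x)+\sum_{j=1}^{s_i}u_i^jg_i^j(x)\le0,\quad\forall u_i\in\mathcal U_i,\ i=1,\dots,m,$$

where $X\subset\mathbb R^n$ is a compact set given by finitely many polynomial inequalities $h_l(x)\ge0$. The functions $f$ and $g_i^j$ are **elementary on $X$**. This means that they are built from polynomials by arithmetic operations, $\exp$, $\log$, real powers, $\sin$, $\cos$ and $\arctan$. On $X$, no denominator may vanish, and every argument of a logarithm or real power must be positive.

The convex sets $\mathcal U_i\subset\mathbb R^{s_i}$ are described by linear matrix inequalities and relative entropy inequalities $a\log(a/b)\le c$. Intersections of ellipsoids and Kullback–Leibler balls [2] are examples. The case $s_i=0$ gives ordinary constraints, so (RP) also contains signomial and other factorable programs.

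For polynomial data and convex quadratic uncertainty sets, Chieu, Jeyakumar and Li [5] obtained an asymptotically convergent hierarchy of semidefinite programs (SDPs). Wang [20] has since developed smaller relaxations for problems with affine parameters. One would like such a hierarchy to reach the optimum at a finite order. Nie [15] proved that Lasserre's hierarchy does so for generic polynomial problems, and Huang and Nie [12] extended this to polynomial matrix inequalities. On a compact algebraic curve, a single SDP serves all linear objectives, by a theorem of Scheiderer [18].

These theorems are confined to semialgebraic problems. Indeed, a single entropy inequality in an uncertainty set can make every SDP hierarchy inexact for almost all data (Remark 4.1). For transcendental data there are relative entropy hierarchies for signomials [4,7], moment relaxations for sums of logarithms of polynomials [6], and semidefinite approximations of the logarithm [3,10]. As far as we know, generic finite convergence has not been proved for any of them.

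We show that both exactness theorems extend to elementary functions once the semidefinite cone is supplemented by the operator relative entropy cone. A companion cone is used when trigonometric functions occur. The results are as follows.

1. Under Assumption 2.1, the relaxations converge to the value of (RP) (Theorem 2.1). For almost all perturbations of the data that have a minimizer interior to $X$, they are exact at a finite order (Theorem 4.1).
2. For elementary functions on a compact interval, one relaxation describes the convex hull of the arc they parametrize. No genericity is needed (Theorem 5.1).
3. The convex hull of the arc $(p,p^2,p^3,\log p)$ has no representation by semidefinite, exponential and three-dimensional power cones (Theorem 5.2).

We use a variational description of relative entropy of the kind given by Kosaki [13]. Brown, Fawzi and Fawzi [3] combined such a formula with quadrature and moment relaxations, and Bach [1] applied operator divergences to moment matrices. The new point is Proposition 3.1. Without quadrature, a single relaxation encloses an elementary function between polynomials that touch it to a prescribed order at points that need not be known in advance.

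Section 2 builds the hierarchy, and Section 3 proves the enclosure result. Sections 4 and 5 treat generic exactness and arcs. Section 6 lists open questions.

## 2. Convergent relaxations & entropy uncertainty

We write $S^N$ for the symmetric $N\times N$ matrices, $\succeq$ for the semidefinite order, $|\cdot|$ for the Euclidean norm, and $[z]_k$ for the vector of monomials in $z$ of degree at most $k$. A *quadratic module* is a subset of $\mathbb R[z]$ that contains $1$ and is closed under addition and under multiplication by squares.

**Lemma 2.1** (Putinar–Jacobi, cf. [14, Corollary 5.2.4 and Theorem 5.4.4]). *Let $M$ be a quadratic module, not necessarily finitely generated, that contains $\rho-|z|^2$ for some $\rho$. Then $M$ contains every polynomial that is positive on $\{z: Q(z)\ge0\ \forall Q\in M\}$.*

**Two cones.** Let $\varphi$ denote either of the functions
$$\varphi_1(p)=\log p,\qquad \varphi_2(p)=4\arctan\sqrt p-\pi\qquad(p>0).$$
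Both satisfy $\varphi'>0$, $\varphi'(1)=1$ and $\varphi(1/p)=-\varphi(p)$. Both extend holomorphically to $\mathbb C\setminus(-\infty,0]$ and map the upper half-plane into itself. By Löwner's theorem (see [10]), there is therefore a probability measure $\nu$ on $[0,1]$ with
$$\varphi(p)=\int_0^1\frac{p-1}{1+t(p-1)}\,d\nu(t).$$
For $\varphi_1$ it is Lebesgue measure. Define
$$\mathcal E_N^\varphi=\operatorname{cl}\big\{(A,B,C)\in(S^N)^3:\ A,B\succ0,\ \ C+A^{1/2}\varphi(A^{-1/2}BA^{-1/2})A^{1/2}\succeq0\big\}.$$
Then $\mathcal E^{\log}_N$ is the operator relative entropy cone. Both $\mathcal E_1^{\log}$ and its dual are linearly isomorphic to the exponential cone.

**Lemma 2.2.** *A triple $(A,B,C)$ lies in $\mathcal E_N^\varphi$ if and only if $A,B\succeq0$ and*
$$q^TCq+\int_0^1\big[t\,r_t^TAr_t+(q-tr_t)^T(B-A)(q-tr_t)\big]\,d\nu(t)\ge0\tag{1}$$
*for all $q\in\mathbb R^N$ and all continuous paths $t\mapsto r_t\in\mathbb R^N$.*

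**Proof.** For scalars $a,b>0$, put $D_t=(1-t)a+tb$. Completing the square gives
$$\int_0^1\big[t\,a\,r_t^2+(b-a)(1-tr_t)^2\big]d\nu=a\varphi(b/a)+\int_0^1tD_t\Big(r_t-\frac{b-a}{D_t}\Big)^2d\nu.\tag{2}$$
If $A,B\succ0$, a congruence makes $A=I$ and $B$ diagonal. Applying (2) in each coordinate shows that the minimum of the integral in (1) is $q^T\varphi(B)q$. So the two descriptions agree when $A,B\succ0$.

The conditions of the lemma define a closed convex cone containing $(I,I,0)$. That cone is therefore the closure of its points with $A,B\succ0$. □

**Relaxations of a conic system.** A *conic system* in variables $z$ is a finite list of constraints of the forms
$$\Lambda(z)\succeq0\qquad\text{and}\qquad(a(z),b(z),c(z))\in\mathcal E_1^\varphi,$$
with polynomial entries. We always include $\Lambda=1$, and we write an equation as two scalar inequalities. Let $M_k$ be the convex cone generated by the polynomials $r^T\Lambda r$, $q^2a$, $q^2b$ and
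$$E(q,r)=q^2c+\int_0^1\big[t\,a\,r_t^2+(b-a)(q-tr_t)^2\big]d\nu(t).$$
Here $q$, $r_t$ and the entries of the vector $r$ are polynomials of degree at most $k$, and $r_t$ is continuous in $t$.

We have $Q^2M_k\subset M_{k+\deg Q}$, so $M=\bigcup_kM_k$ is a quadratic module. By Lemma 2.2, the set on which all its elements are nonnegative is the solution set of the system. Since $4Q=(Q+1)^2-(Q-1)^2$, the module contains the ideal generated by the equations.

Let $d$ bound the degrees of all data. Let $\mathcal L_k$ be the set of linear functionals $L$ on polynomials of degree at most $2k+d$ that satisfy
$$L(1)=1,\qquad L(\Lambda\otimes[z]_k[z]_k^T)\succeq0,\qquad\big(L_k(a),L_k(b),L_k(c)\big)\in\mathcal E_N^\varphi\tag{3}$$
for all constraints. Here $L_k(a)=L(a[z]_k[z]_k^T)$, and $N$ is the length of $[z]_k$. By Lemma 2.2,
$$\mathcal L_k=\{L:\ L(1)=1,\ L\ge0\text{ on }M_k\}.\tag{4}$$

**Elementary functions as a conic system.** A *chain* is a list of functions $w_1,w_2,\dots$ on $X$ with $w_j=\varphi(o_j)$ or $w_j=\varphi^{-1}(o_j)$. Each $o_j$ is a polynomial in $x,w_1,\dots,w_{j-1}$, and its values on $X$ lie in the open domain of the function applied to it.

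Every elementary function is a polynomial in $x$ and the members of a finite chain. To see this, use $1/o=o\exp(-\log o^2)$, $o^\tau=\exp(\tau\log o)$, and
$$\arctan o=\tfrac12\varphi_2\big((o+\sqrt{1+o^2})^2\big),\qquad\sin\frac oN=\frac{w-1}{w+1}\quad\text{with }w=\varphi_2^{-1}(2o/N).$$
Here $N$ is a large odd integer, so that $\sin o$ is a polynomial in $\sin(o/N)$. We fix one chain for all the data, and use the same letter for a function and for the polynomial in $(x,w)$ chosen to represent it.

Each step of the chain reads $y=\varphi(p)$, where $(p,y)$ is $(o_j,w_j)$ or $(w_j,o_j)$. Choose $0<\alpha<\beta$ with $\alpha\le p\le\beta$ on $X$, and impose
$$(p-\alpha)(\beta-p)\ge0,\qquad(1,p,-y)\in\mathcal E_1^\varphi,\qquad(p^2,p,p^2y)\in\mathcal E_1^\varphi.\tag{5}$$
The last two conditions say that $y\le\varphi(p)$ and $y\ge\varphi(p)$.

The *graph system* consists of (5) for every step, the inequalities $h_l\ge0$, and a redundant bound $\rho-|x|^2-|w|^2\ge0$. Its solution set is $\Gamma=\{(x,w(x)):x\in X\}$.

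**The robust constraints.** We make the following assumption on the uncertainty sets.

**Assumption 2.1.** For each $i$, we have $\mathcal U_i=\{u: H_i(1,u,\zeta_i)\in\mathcal K_i\text{ for some }\zeta_i\}$, where $H_i$ is linear and $\mathcal K_i$ is a finite product of semidefinite and exponential cones. Some point $H_i(1,u,\zeta_i)$ is interior to $\mathcal K_i$. Either $\mathcal U_i$ is compact or there are no auxiliary variables $\zeta_i$.

By Schur complements, this covers the uncertainty sets of [5].

Let $\mathcal C$ consist of all $\mu=(\sigma_i,u_i)_{i\le m}$ such that $\sigma_i\ge0$ and $H_i(\sigma_i,u_i,\zeta_i)\in\mathcal K_i$ for some $\zeta_i$. If $\sigma_i=0$, then $u_i$ is a recession direction of $\mathcal U_i$. It follows that $\mathcal C$ is a closed convex cone. It also follows that, with $G=(g_i^j)$, the robust constraints say
$$G(x)\in\mathcal C^\circ=\{g:\langle\mu,g\rangle\le0\ \ \forall\mu\in\mathcal C\}.$$

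Write $\mathcal C=\{\mu:T_1\mu+T_2\zeta\in\mathcal K\text{ for some }\zeta\}$, where $\mathcal K$ is a product of semidefinite cones and copies of $(\mathcal E_1^{\log})^*$. This description has a strictly feasible point $(\bar\mu,\bar\zeta)$. By conic duality, $G(x)\in\mathcal C^\circ$ if and only if there is $\lambda$ with
$$\lambda\in\mathcal K^*,\qquad T_1^T\lambda+G=0,\qquad T_2^T\lambda=0.\tag{6}$$
These $\lambda$ satisfy $\langle T_1\bar\mu+T_2\bar\zeta,\lambda\rangle=-\langle\bar\mu,G(x)\rangle$, so they are bounded uniformly over $x\in X$.

The *full system*, in $z=(x,w,\lambda)$, consists of the graph system, (6), and a redundant bound $\rho-|\lambda|^2\ge0$. The relaxation of order $k$ is
$$(R_k)\qquad\inf\{L(f):L\in\mathcal L_k\},$$
with $\mathcal L_k$ formed from the full system.

**Theorem 2.1.** *If Assumption 2.1 holds and (RP) is feasible, then $\inf(R_k)$ increases to $\min(RP)$.*

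**Proof.** By (4), the values are nondecreasing. Evaluation at a lifted feasible point belongs to $\mathcal L_k$, so they are at most $\min(RP)$. For $\varepsilon>0$, Lemma 2.1 puts $f-\min(RP)+\varepsilon$ in some $M_k$. Then (4) gives $\inf(R_k)\ge\min(RP)-\varepsilon$. □

**Remark 2.1.** For fixed $k$ and $d$, the size of $(R_k)$ is polynomial in the size of the full system. Fawzi and Saunderson [9] give an explicit self-concordant barrier for $\mathcal E_N^\varphi$ with parameter $3N$, so $(R_k)$ is accessible to interior-point methods.

**Example 2.1.** Let $p\in X=[1,3]$, $y=\log p$ and $\tau\in X$. Take $r_t$ to be the linear Taylor polynomial of $(p-1)/(1+t(p-1))$ at $p=\tau$. For the triple $(1,p,-y)$, we get $E(1,r)=S_\tau(p)-y$ with $S_\tau$ cubic. By (2), $S_\tau(p)-\log p=O((p-\tau)^4)$, so $S_\tau$ is the cubic Taylor polynomial of $\log$ at $\tau$.

Thus $S_\tau(p)-y\in M_1$ for every $\tau$. Taking $\tau=2$ shows that $(R_1)$ finds exactly
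$$\min_{1\le p\le3}\Big(\frac{p^3}{24}-\frac{3p^2}8+\frac{3p}2-\log p\Big)=\frac{11}6-\log2.$$

## 3. Polynomial enclosures & unknown contact points

In the next proposition, the order $k$ does not depend on the points $x_1,\dots,x_N$.

**Proposition 3.1.** *Consider the graph system. For every $P\in\mathbb R[x,w]$, $N\ge1$ and $\varepsilon>0$, there is $k$ with the following property. For all $x_1,\dots,x_N\in X$, repetitions allowed, some $\tilde P\in\mathbb R[x]$ of degree at most $k$ satisfies*
$$\varepsilon Z\pm(P-\tilde P)\in M_k,\qquad\text{where }Z=\prod_{i=1}^N|x-x_i|^2.$$

To keep track of uniformity, we work with *bounded families* of polynomials. These are families over a fixed index set whose degrees and coefficients are bounded. They form a ring. We write $P\le_MQ$ if all members of $Q-P$ lie in one $M_k$. This relation is preserved under multiplication by sums of squares of bounded families.

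Suppose that $M$ is as in Lemma 2.1. Applying that lemma to each monomial shows that every bounded family $Q$ satisfies $Q\le_M\kappa$ for some constant $\kappa$.

For a sum of squares $Z$ of bounded families, put
$$\|P\|_Z=\inf\{\delta>0:\ \pm P\le_M\delta Z\}\in[0,\infty].$$
This quantity is subadditive. If $\pm P\le_M\delta Z$, then
$$\pm QP=\pm\tfrac14(Q+1)^2P\mp\tfrac14(Q-1)^2P\ \le_M\ \tfrac\delta2(Q^2+1)Z.$$
Hence there is a constant $\kappa_Q$ such that
$$\|QP\|_Z\le\kappa_Q\|P\|_Z.\tag{7}$$
Consequently, **the closure of a subring under $\|\cdot\|_Z$ is a subring**. Indeed, in $PQ-\tilde P\tilde Q=(P-\tilde P)Q+\tilde P(Q-\tilde Q)$, one chooses first $\tilde P$ and then $\tilde Q$.

We also use the Markov–Lukács theorem. A polynomial of degree at most $2e$ that is nonnegative on $[\alpha,\beta]$ equals $\sigma_0+(p-\alpha)(\beta-p)\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ of degree at most $2e$.

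**Lemma 3.1.** *Let $J$ be a compact interval, let $\chi(t,p)$ be smooth on $[0,1]\times J$, and let $\varepsilon>0$. There are polynomials $S_t(p)$, continuous in $t$ and forming a bounded family over $t$ and $(p_1,\dots,p_N)\in J^N$, such that*
$$|\chi(t,p)-S_t(p)|\le\varepsilon\prod_i|p-p_i|\quad\text{for }p\in J.$$

**Proof.** Choose a polynomial $\chi_0(t,p)$ with $|\partial_p^N(\chi-\chi_0)|\le\varepsilon$. Add to it the Hermite interpolant of $(\chi-\chi_0)(t,\cdot)$ at the $p_i$. The coefficients in Newton's form are divided differences, which are bounded and continuous in $t$. The interpolation remainder formula gives the estimate. □

**Lemma 3.2.** *In the variables $(p,y)$, consider the system (5) together with a redundant bound $\rho'-p^2-y^2\ge0$. Let $p_1,\dots,p_N$ be families of points of $J=[\alpha,\beta]$, and put $Y=\prod_i(p-p_i)$. Suppose that a bounded family $P$ satisfies $P(p,\varphi(p))\ge\delta Y(p)^2$ on $J$, for a constant $\delta>0$. Then $P\ge_M0$.*

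**Proof.** Let $\mathcal B$ be the ring of bounded families in $\mathbb R[p]$, and let $\bar{\mathcal B}$ be its closure under $\|\cdot\|_{Y^2}$. By the Markov–Lukács theorem, an inequality between elements of $\mathcal B$ that holds on $J$ also holds for $\le_M$.

For each of the two triples in (5), Lemma 3.1 gives polynomials $r_t$ with $|r_t-(b-a)/D_t|\le\varepsilon|Y|$ on $J$. The resulting generators $E(1,r)$ have the forms $S_+-y$ and $p^2y-S_-$, with $S_\pm\in\mathcal B$. By (2),
$$0\le S_+-\varphi\le\kappa\varepsilon^2Y^2,\qquad0\le p^2\varphi-S_-\le\kappa\varepsilon^2Y^2\quad\text{on }J,$$
where $\kappa$ depends only on $J$. Therefore
$$0\ \le_M\ p^2(S_+-y)\ \le_M\ p^2S_+-S_-\ \le_M\ (1+\beta^2)\kappa\varepsilon^2Y^2.$$
As $\varepsilon$ is arbitrary, $p^2y\in\bar{\mathcal B}$.

Next apply Lemma 3.1 to $p^{-2}$, with every node doubled. This gives $S\in\mathcal B$ with $\|1-Sp^2\|_{Y^2}$ as small as we wish. The identity $y=S\cdot p^2y+(1-Sp^2)y$ and (7) show that $y\in\bar{\mathcal B}$. Since $\bar{\mathcal B}$ is a ring, it contains $P$.

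Choose $\tilde P\in\mathcal B$ with $\pm(P-\tilde P)\le_M\frac\delta2Y^2$. Evaluating at $(p,\varphi(p))$ shows that $\tilde P-\frac\delta2Y^2\ge0$ on $J$. Hence $P\ge_M\tilde P-\frac\delta2Y^2\ge_M0$. □

**Proof of Proposition 3.1.** Take $X^N$ as the index set. Let $\mathcal A$ be the closure, under $\|\cdot\|_Z$, of the ring of bounded families in $\mathbb R[x]$. Since $\mathcal A$ is a ring, it suffices to prove by induction that every $w_j$ belongs to it.

Suppose that $w_1,\dots,w_{j-1}\in\mathcal A$, so that $o=o_j\in\mathcal A$. Let $\bar o_i$ be the value of $o$ at the point of $\Gamma$ above $x_i$, and put $Y_o=\prod_i(o-\bar o_i)$. We first show that, for some constant $\kappa$,
$$Y_o^2\le_M\kappa Z.\tag{8}$$

Choose a bounded family $\tilde o$ in $\mathbb R[x]$ with $\|o-\tilde o\|_Z<\infty$. Since $Z(x_i)=0$, we have $\tilde o(x_i)=\bar o_i$. Thus $\tilde o-\bar o_i=\langle x-x_i,q_i\rangle$ for bounded families of polynomial vectors $q_i$. Lagrange's identity gives
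$$\prod_i(\tilde o-\bar o_i)^2=\Big\langle\bigotimes_i(x-x_i),\bigotimes_iq_i\Big\rangle^2\le_MZ\prod_i|q_i|^2\le_M\kappa'Z.$$
The left side differs from $Y_o^2$ by a multiple of $o-\tilde o$. So (8) follows from (7).

Now write $w_j=\chi(o)$, where $\chi$ is $\varphi$ on $J$ or $\varphi^{-1}$ on $\varphi(J)$, and $J$ is the interval of this step. Lemma 3.1 with doubled nodes gives a bounded family $S$ such that $|\chi(o)-S(o)|\le\varepsilon Y_o^2$ on the domain of $\chi$. Regard
$$2\varepsilon Y_o^2\pm(w_j-S(o))\tag{9}$$
as polynomials in the two variables $(p,y)$ of the step. On the graph of $\varphi$ over $J$, they are at least $\varepsilon Y_o^2$. Since $\varphi$ is bi-Lipschitz on $J$, Lemma 3.2 applies, with $p_i$ the value of $p$ above $x_i$.

Choose $\rho'$ so large that $\rho'-p^2-y^2$ lies in the module of the graph system. Substitution then carries the certificates of Lemma 3.2 into that module, with bounded order. From (8) and (9) we obtain $\|w_j-S(o)\|_Z\le2\kappa\varepsilon$. Here $S(o)\in\mathcal A$, and $\kappa$ does not depend on $\varepsilon$. Hence $w_j\in\mathcal A$. □

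## 4. Finite convergence & generic data

For $\omega=(v,\eta)$, let $(RP_\omega)$ be the problem with objective $f-\langle v,x\rangle$ and constraint data $G+\eta$. In this section, $M$ and $(R_k)$ refer to its full system.

**Theorem 4.1.** *Let Assumption 2.1 hold. For every $\omega$ outside a set of Lebesgue measure zero, the following is true. If $(RP_\omega)$ has a minimizer $x^*$ in the interior of $X$, then there are $\delta>0$ and $k_0\ge1$ such that*
$$f-\langle v,x\rangle-\min(RP_\omega)-\delta|x-x^*|^2\in M_{k_0}.\tag{10}$$
*Consequently, for $k\ge k_0$, the relaxation $(R_k)$ attains the value $\min(RP_\omega)$, and every optimal $L$ satisfies $L(x)=x^*$.*

We use the structure $\mathbb R_{\rm an,exp}$, which is o-minimal [19]. The cone $\mathcal C$ is definable in it. So are the restrictions to $X$ of elementary functions, because these are analytic near $X$. We need two standard facts from [19]:

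- A definable family of nonempty sets has a definable selection.
- For each $r$, a definable map is $C^r$ on an open definable subset of its domain whose complement in the domain has measure zero.

Generic second-order behaviour under perturbations of this kind was studied in [8] for semialgebraic problems. Step 4 below is a simple form of the local–global principles of Scheiderer and Marshall [14, Chapter 9].

**Proof.** *Step 1: smooth multipliers.* Let $V(\omega)=\min(RP_\omega)$, on the definable set of $\omega$ for which the problem is feasible. Let $O$ be an open definable subset of full measure on which $V$ is $C^5$.

Let $x$ be a minimizer for $\omega'=(v',\eta')\in O$. Then $V(v'',\eta')\le V(\omega')-\langle v''-v',x\rangle$ for all $v''$. So the minimizer is unique and equals $x(\omega')=-\nabla_vV(\omega')$. Put
$$\bar g(\omega')=G(x(\omega'))+\eta'\in\mathcal C^\circ,\qquad\mu(\omega')=\nabla_\eta V(\omega').$$
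For $g\in\mathcal C^\circ$ and $t\in[0,1]$, the point $x(\omega')$ stays feasible when $t(g-\bar g(\omega'))$ is added to $\eta'$. Hence $\langle\mu(\omega'),g-\bar g(\omega')\rangle\le0$. Since $\mathcal C$ is a closed convex cone, this gives
$$\mu(\omega')\in\mathcal C,\qquad\langle\mu(\omega'),\bar g(\omega')\rangle=0.\tag{11}$$

The cone $\mathcal K$ is the image of a smooth definable map $\Theta$. On a semidefinite factor take $\Theta(\theta)=\theta\theta^T$, with $\theta$ a square matrix. On a factor $(\mathcal E_1^{\log})^*$ take
$$\Theta(\theta)=\theta_1^2(1,0,0)+\theta_2^2(0,1,0)+\theta_3^2(-1-\theta_4,\,e^{\theta_4},\,1).$$
Choose definable maps $\zeta,\theta$ on $O$ with $T_1\mu+T_2\zeta=\Theta\circ\theta$. Remove a null set from $O$ so that it remains open and these maps are $C^4$. From now on, fix $\omega\in O$ such that $x^*=x(\omega)$ is interior to $X$.

*Step 2: a multiplier that depends on $x$.* By (11), the function $\Phi(\omega',\omega'')=\langle\mu(\omega'),\bar g(\omega'')\rangle$ is nonpositive and vanishes on the diagonal. Its second-order Taylor polynomial at $(\omega,\omega)$ therefore has the form
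$$-\tfrac12(\omega'-\omega'')^TW(\omega'-\omega''),\qquad W\succeq0.$$
Comparing mixed terms gives $W=(D\mu)^TD\bar g$, with derivatives taken at $\omega$. Set
$$R=(D\mu)^TDG(x^*),\qquad F=f-\langle v,x\rangle-V(\omega),\qquad\ell(x)=F(x)+\langle\mu(\omega),G(x)+\eta\rangle.$$

Any $x\in X$ is feasible for the parameter $\omega''=(v'',\,\bar g(\omega')-G(x))$. Thus $f(x)-\langle v'',x\rangle\ge V(\omega'')$. Expanding $V$ at $\omega$ gives
$$\ell(x)-\Phi(\omega,\omega')\ge\langle v''-v,x-x^*\rangle+\tfrac12(\omega''-\omega)^T\nabla^2V(\omega)(\omega''-\omega)+o(|\omega''-\omega|^2).\tag{12}$$
We have $\ell(x^*)=0$. Taking $\omega'=\omega$ and $v''=v$ in (12) shows that $\nabla\ell(x^*)=0$. With $H=\nabla^2\ell(x^*)$, we claim that
$$\xi^TH\xi+e^TWe>0\quad\text{whenever }\xi\ne0\text{ and }We=R\xi.\tag{13}$$

To prove this, take $x=x^*+t\xi$, $\omega'=\omega+te$ and $v''=v+t\varepsilon\xi$ in (12). Then $\omega''-\omega=t(\varepsilon\xi,e_0)+O(t^2)$, where $e_0=D\bar g\,e-DG(x^*)\xi$. By the symmetry of $\nabla^2V$,
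$$\nabla^2V(\omega)(0,e_0)=(D\mu)^Te_0=We-R\xi=0.$$
Dividing (12) by $t^2$ and letting $t\to0$ gives $\frac12(\xi^TH\xi+e^TWe)\ge\varepsilon|\xi|^2-O(\varepsilon^2)$. A small $\varepsilon>0$ proves (13).

As $\varepsilon\downarrow0$, the number $\xi^T[H+R^T(W+\varepsilon I)^{-1}R]\xi$ increases. Its limit is the left side of (13) if $R\xi$ lies in the range of $W$, and is $+\infty$ otherwise. By compactness of the unit sphere, we can fix $\varepsilon>0$ with
$$H+R^T(W+\varepsilon I)^{-1}R\succ0.\tag{14}$$
For $x$ near $x^*$, define $\omega_x=\omega+(W+\varepsilon I)^{-1}R(x-x^*)$ and
$$\begin{aligned}\hat\ell(x)&=F(x)+\langle\mu(\omega_x),G(x)+\eta\rangle\\&=\ell(x)+\langle\mu(\omega_x)-\mu(\omega),G(x)-G(x^*)\rangle+\Phi(\omega_x,\omega).\end{aligned}$$
The value and gradient of $\hat\ell$ vanish at $x^*$. With $\Delta=(W+\varepsilon I)^{-1}$, its Hessian there is $H+R^T(2\Delta-\Delta W\Delta)R$. This is positive definite by (14), since $\Delta W\Delta\preceq\Delta$.

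*Step 3: a local certificate.* Now write $\xi=x-x^*$. Let $\mathcal I$ be the ideal of $\mathbb R[z]$ generated by the monomials of degree four in $\xi$. For each such monomial $Q$, the polynomials $|\xi|^4\pm Q$ are sums of squares. So by (7), every $Q\in\mathcal I$ satisfies $\pm Q\le_M\kappa|\xi|^4$ for some $\kappa$.

We construct a polynomial map $\Psi(x)$ with
$$\Psi(x)=\Theta(\theta(\omega_x))+O(|\xi|^4),\qquad\langle\Psi(x),\lambda\rangle\in M.$$
In this construction a tilde denotes the cubic Taylor polynomial at $x^*$, and $\mu,\zeta,\theta$ are evaluated at $\omega_x$. On a semidefinite factor, take $\Psi=\tilde\theta\tilde\theta^T$.

On an exponential factor, let $(a,b,c)$ be the corresponding block of $\lambda$. Put $\tau=e^{\theta_4}$ and $r_t=(1-\tau)/((1-t)\tau+t)$. Direct integration gives
$$\int_0^1(1-tr_t)^2dt=\tau,\qquad\int_0^1t\,r_t^2\,dt=\tau-1-\log\tau.$$
With this $r_t$, the expression $E(1,r)$ equals $c+e^{\theta_4}b-(1+\theta_4)a$. We may therefore define $\Psi$ on this factor by
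$$\langle\Psi,(a,b,c)\rangle=\tilde\theta_1^2a+\tilde\theta_2^2b+\tilde\theta_3^2E(1,\tilde r)\in M.$$

The entries of $T_1\tilde\mu+T_2\tilde\zeta-\Psi$ lie in $\mathcal I$. Modulo the equations in (6), we have $-\langle\tilde\mu,G+\eta\rangle=\langle T_1\tilde\mu+T_2\tilde\zeta,\lambda\rangle$. It follows that
$$F\ge_MP-\kappa|\xi|^4,\qquad\text{where }P=F+\langle\tilde\mu,G+\eta\rangle\in\mathbb R[x,w].$$

On $\Gamma$, we have $P=\hat\ell+O(|\xi|^4)$. Proposition 3.1 with $x_1=x_2=x^*$ gives $P_0\in\mathbb R[x]$ such that $\pm(P-P_0)\le_M|\xi|^4$. Since $x^*$ is interior to $X$, the polynomial $P_0$ agrees with $\hat\ell$ up to order three. Hence
$$P_0\in Q_2(\xi)+\langle\xi,q(\xi)\rangle+\mathcal I,$$
where $Q_2$ is a positive definite quadratic form and $q$ is a vector of quadratic forms. For every $\varepsilon'>0$, we have $\langle\xi,q\rangle\ge_M-\varepsilon'|\xi|^2-|q|^2/(4\varepsilon')$, and $|q|^2\in\mathcal I$. Thus there are $\delta_1,\kappa_1>0$ with
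$$F\ge_M2\delta_1|\xi|^2-\kappa_1|\xi|^4.\tag{15}$$

*Step 4: a global certificate.* Choose $\rho_0>\max_X|\xi|^2$, and put $\chi=(1-|\xi|^2/\rho_0)^{2N}$. Then $1-\chi=|\xi|^2\psi$ for a polynomial $\psi$ with $\psi\ge1/\rho_0$ on $X$. Since $\chi$ is a square, (15) gives
$$F=\chi F+|\xi|^2\psi F\ \ge_M\ |\xi|^2Q,\qquad Q=\chi\,(2\delta_1-\kappa_1|\xi|^2)+\psi F.$$

Consider the compact solution set of the full system. On it $F\ge0$, so $Q>0$ wherever $\kappa_1|\xi|^2\le\delta_1$. Where $\kappa_1|\xi|^2\ge\delta_1$, uniqueness of the minimizer bounds $F$ away from zero, and $\chi\to0$ uniformly as $N\to\infty$. So $Q$ is positive on the whole solution set for large $N$. Lemma 2.1 gives $Q\ge_M\delta$ for some $\delta>0$, which proves (10).

By (4) and (10), $L(F)\ge\delta L(|\xi|^2)\ge\delta|L(\xi)|^2$ for all $L\in\mathcal L_k$ with $k\ge k_0$. Evaluation at a lift of $x^*$ gives $L(F)=0$. The remaining assertions follow. □

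**Remark 4.1** (SDPs do not suffice). Take $X=[-1,1]$, $f=x$ and the single robust constraint $-x-u^2\le0$, with
$$\mathcal U=\{(u^1,u^2):u^1\log u^1\le u^2\le1\}.$$
For $\omega$ near zero, the minimizer is interior and
$$V(\omega)=(1-v)\Big[\eta^0+(1-\eta^2)\exp\Big(\frac{\eta^1}{1-\eta^2}-1\Big)\Big],$$
where superscripts are indices. This function is analytic and not algebraic, so it agrees with any semialgebraic function only on a null set. The value of an SDP whose data depend semialgebraically on $\omega$ is semialgebraic. Hence, for any sequence of such SDPs and almost every small $\omega$, no member of the sequence is exact.

## 5. Exact reformulations & one uncertain parameter

In this section, $M_k$ and $\mathcal L_k$ refer to the graph system.

**Theorem 5.1.** *Let $X=\{x\in\mathbb R:1-x^2\ge0\}$. Let $f_1,\dots,f_q$ be elementary on $X$, with $1,f_1,\dots,f_q$ linearly independent as functions. There is $k$ such that every combination $c_0+\sum_jc_jf_j$ that is nonnegative on $X$ lies in $M_k$. Moreover,*
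$$\operatorname{conv}\{(f_1(x),\dots,f_q(x)):x\in X\}=\{(L(f_1),\dots,L(f_q)):L\in\mathcal L_k\}.$$

If the functions are dependent, the convex hull is an affine image of one covered by the theorem, so it has a representation of the same kind.

**Proof.** Write $P_c=c_0+\sum_jc_jf_j$. We claim that there are $N$ and $\delta>0$ such that each unit vector $c$ admits points $x_1,\dots,x_N\in X$ with
$$|P_c(x)|\ge\delta Z(x)\ \text{ on }X,\qquad Z=\prod_i(x-x_i)^2.\tag{16}$$

Fix $c$. The functions $f_j$ are holomorphic near $X$, and $P_c\not\equiv0$. Choose a closed rectangle $D\subset\mathbb C$ within their common domain, with $X$ in its interior and with no zero of $P_c$ on $\partial D$. For $c'$ near $c$, the modulus $|P_{c'}|$ has a uniform positive lower bound on $\partial D$. By Rouché's theorem, the number of zeros $\zeta_i$ of $P_{c'}$ in $D$ is constant.

The minimum modulus principle now bounds $|P_{c'}(x)|/\prod_i|x-\zeta_i|$ below on $D$, uniformly in $c'$. Let $x_i$ be the point of $X$ nearest to $\zeta_i$. Then $|x-\zeta_i|\ge|x-x_i|\ge\frac12(x-x_i)^2$ on $X$. Further nodes can be added at the cost of a factor $4$ each. Compactness of the unit sphere proves (16).

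Apply Proposition 3.1 to each $f_j$, with this $N$ and $\varepsilon=\delta/(2q)$. For each unit vector $c$, we obtain a univariate polynomial $\tilde P_c$ with
$$\tfrac\delta2Z\pm(P_c-\tilde P_c)\in M_{k'}.$$
Both $k'$ and the degree of $\tilde P_c$ are bounded independently of $c$. If $P_c\ge0$ on $X$, then (16) gives $\tilde P_c-\frac\delta2Z\ge0$ on $X$. The Markov–Lukács theorem then puts $P_c$ in $M_k$, with $k$ independent of $c$.

By (4), each $L\in\mathcal L_k$ satisfies every affine inequality valid on the compact convex hull. This gives one inclusion. The other holds because $\mathcal L_k$ is convex and contains the evaluations at points of $\Gamma$. □

**Remark 5.1.** Read $x$ as an uncertain parameter and $c$ as a decision. Pair the matrices in (3), before applying $L$, with variables in the dual cones. The resulting polynomials are nonnegative on $\Gamma$ and, by Lemma 2.2, include $M_k$. So the robust constraint "$P_c(x)\ge0$ for all $x\in X$" has an exact finite conic counterpart. This covers, for example, nonnegativity of $\sum_jc_je^{a_jx}$ on a compact interval, for arbitrary fixed real exponents $a_j$.

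On a disc, genericity can also be dispensed with for a single objective.

**Corollary 5.1.** *Let $X=\{x\in\mathbb R^2:1-|x|^2\ge0\}$, and let $f$ be elementary on $X$ with finitely many minimizers. Then the hierarchy for $\min_Xf$ is exact at a finite order.*

**Proof.** The Łojasiewicz inequality gives $f-\min_Xf\ge\delta Z$ on $X$, where the nodes of $Z$ are the minimizers, each repeated often enough. Apply Proposition 3.1 with $\varepsilon=\delta/2$. It gives $f-\min_Xf\ge_MQ$ for a polynomial $Q\in\mathbb R[x]$ that is nonnegative on the disc. By [17], every such polynomial equals $\sigma_0+(1-|x|^2)\sigma_1$ with sums of squares $\sigma_0,\sigma_1$. Hence $f-\min_Xf\in M$. □

Finally, we show that Theorem 5.1 cannot be obtained from the usual cones. Call a set *classically representable* if it equals $\{z:H(z,\zeta)\in\mathcal K\text{ for some }\zeta\}$. Here $H$ is affine, and $\mathcal K$ is a finite product of semidefinite cones of any size and definable closed convex cones in $\mathbb R^3$. The latter include the exponential cone and the three-dimensional power cones with real exponents.

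Saunderson [16] proved limitations for products of low-dimensional cones. The next result also allows arbitrary semidefinite factors. Its proof starts from the factorization method of [11].

**Theorem 5.2.** *Neither the convex hull of the arc $\gamma(p)=(p,p^2,p^3,\log p)$, $1\le p\le3$, nor the cone $\mathcal E_2^{\log}$ is classically representable.*

**Proof.** Let $\ell_\tau$ be the affine function on $\mathbb R^4$ with $\ell_\tau(p,p^2,p^3,y)=S_\tau(p)-y$, where $S_\tau$ is as in Example 2.1. We show that no classically representable set $\mathcal S$ contains the arc and satisfies $\ell_\tau\ge0$ for all $\tau\in[1,3]$.

This suffices. By Example 2.1, the convex hull has both properties. So does the set of $z$ for which
$$\left(\begin{pmatrix}1&z_1\\z_1&z_2\end{pmatrix},\begin{pmatrix}z_1&z_2\\z_2&z_3\end{pmatrix},C\right)\in\mathcal E_2^{\log}\quad\text{for some }C\text{ with }C_{11}=-z_4.$$

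Suppose that such an $\mathcal S$ exists. Replace $\mathcal K$ by its smallest face containing all feasible values of $H$. This face is a product $\prod_j\mathcal K_j$ of cones of the same two types, and some feasible value lies in its relative interior. By conic duality, $\ell_\tau$ equals a nonnegative constant plus $\sum_j\langle H_j,b_j(\tau)\rangle$ on the feasible set, with $b_j(\tau)\in\mathcal K_j^*$. The constant is zero because $\ell_\tau(\gamma(\tau))=0$.

Definable selection now gives definable maps $a_j(p)\in\mathcal K_j$ and $b_j(\tau)\in\mathcal K_j^*$ with
$$\sum_j\langle a_j(p),b_j(\tau)\rangle=\ell_\tau(\gamma(p))=O((p-\tau)^4).$$
These maps are $C^2$ on some open interval $I$. Every summand is nonnegative, so each is $O((p-\tau)^4)$. Therefore $a_j(\tau)$, $a_j'(\tau)$ and $a_j''(\tau)$ are all orthogonal to $b_j(\tau)$.

Consider a factor in $\mathbb R^3$. After shrinking $I$, either $b_j\equiv0$ or $\det(a_j,a_j',a_j'')\equiv0$. In the first case, discard the factor. In the second, the Wronskian vanishes, so on a smaller interval $a_j$ takes values in a fixed plane through the origin. Replace $\mathcal K_j$ by its intersection with this plane, which is polyhedral.

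All the remaining cones $\mathcal K_j'$ are semialgebraic. Hence so is
$$\mathcal S'=\Big\{z:\ \exists\,a_j\in\mathcal K'_j\text{ with }\ell_\tau(z)=\sum_j\langle a_j,b_j(\tau)\rangle\ \ \forall\tau\in I\Big\},$$
because the equations define an affine subspace of a finite-dimensional space. The set $\mathcal S'$ contains $\gamma(I)$, and $\ell_\tau\ge0$ on it for $\tau\in I$. Since $\ell_p(p,p^2,p^3,y)=\log p-y$, we get
$$\log p=\max\{y:(p,p^2,p^3,y)\in\mathcal S'\}\qquad(p\in I).$$
This makes the logarithm semialgebraic on $I$, a contradiction. □

## 6. Conclusion and further work

Placing localizing matrices in the operator relative entropy cone and its companion carries two exactness theorems of polynomial optimization over to elementary functions. These are generic finite convergence, here with robust constraints and an interior minimizer, and the exact representation of convex hulls of compact arcs.

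Several questions remain. Our proofs give no explicit bound on the order at which exactness occurs, and we have not tested the relaxations numerically. The data must be free of singularities on $X$, which excludes $x\log x$ at $x=0$ from the objective, although such terms are allowed in the uncertainty sets. Finally, Theorem 5.2 concerns exact convex hulls. It leaves open whether some other hierarchy, using only semidefinite and exponential cones, achieves the generic exactness of Theorem 4.1.
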